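# Nonzero adjoint states in the minimax control of an elliptic variational bilateral problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the adjoint state in the Pontryagin principle for sup-norm control of a semilinear elliptic two-obstacle problem can be taken nonzero. If the cost is attained on the free boundary, every Sobolev adjoint state may vanish. We show that a nonzero integrable one exists provided that each point where the cost is attained is interior, the integrand is strictly monotone in the state there, and any obstacle touched there can be left in the favourable direction, either directly or through a nondegenerate free boundary. No regularity of the free boundary is assumed. For continuous data, a compact control domain and a control-independent integrand, four exceptional configurations remain, and each can destroy the conclusion. The method also applies to sup-norm control of the contact set with a nondegenerate obstacle.

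## 1. Introduction

We study the control system

$$
\begin{cases}
y\in H^2(\Omega)\cap H^1_0(\Omega),\quad \varphi\le y\le\psi,\\
(Ay-f(x,y,u))(y-\varphi)\le 0,\\
(Ay-f(x,y,u))(y-\psi)\le 0
\end{cases}\quad\text{in }\Omega, \tag{1.1}
$$

whose solution is denoted by $y_u$, with the cost

$$
J(u)=\operatorname*{ess\,sup}_{x\in\Omega}L(x,y_u(x),u(x)). \tag{1.2}
$$

The model is a membrane between two obstacles whose largest deviation from a desired shape is to be minimised.

Chen [12] proved a Pontryagin principle for this problem, with an adjoint state $\bar z$ in a Sobolev space. His Remark 2 notes that the minimum condition is empty if $\bar z=0$. As his multiplier for the obstacles is unrestricted, that choice is always available. Adding complementarity conditions does not settle the matter. Suppose that the worst deviation occurs exactly where the membrane leaves an obstacle. A change of order $\rho$ in the load typically lifts that point by order $\rho^2$, so the first variation of the cost sees nothing. Our question is whether a *nonzero* adjoint state exists nevertheless.

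Theorem 5.2 shows that it does whenever every worst point is *movable*. Roughly, the point must be interior, $L_y$ must have a strict sign there, and any obstacle touched there must oppose the increase of $L$ rather than its decrease. At such a contact point we also require either a nondegenerate free boundary or a control able to pull the membrane away directly. The adjoint state is integrable, but it may have poles on the free boundary. In Example 1 it is necessarily a Poisson kernel, and it identifies the optimal control, whereas every adjoint state in $W^{1,1}(\Omega)$ is zero. For continuous data, compact $U$ and $L=L(x,y)$, Corollary 5.3 and Example 2 determine the exceptions. Theorem 5.4 treats sup-norm control of the contact set itself, for a nondegenerate obstacle. There the relevant points always lie on the free boundary.

The minimax principle without obstacles is due to Yong [22]. Pontryagin principles for elliptic variational inequalities were obtained by Bonnans and Tiba [9] and, with state constraints, by Bonnans and Casas [8]. Neitzel and Wachsmuth [19] derived sharper stationarity systems for a state-constrained obstacle problem, using a separation between the active set of the constraint and the contact set. Degeneracy of the maximum principle is well studied for ordinary differential equations [6]. We know of no earlier result that guarantees a nonzero adjoint state when the active set meets an elliptic free boundary.

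The proof has to move a free boundary which may be singular, under loads which are only measurable. Serfaty and Serra [21] computed the velocity of regular free boundaries. Armstrong and Blank [5] moved singular points by using a derivative of the solution as a barrier, which needs differentiable data. We use a power of the solution instead. A variant (Proposition 3.5) strictly separates ordered nondegenerate free boundaries for bounded measurable coefficients, and answers a question left open in [5].

Our assumptions are those of [12], with separated obstacles.

**(H₁)** $\Omega\subset\mathbb R^n$ is a bounded $C^{1,1}$ domain, $U$ is a Polish space, and $\mathscr U$ is the set of measurable maps $\Omega\to U$. The obstacles belong to $W^{2,p}(\Omega)$ for all finite $p$, with $\varphi<\psi$ in $\Omega$ and $\varphi\le0\le\psi$ on $\partial\Omega$.

**(H₂)** $Ay=-\operatorname{div}(a\nabla y)$, where $a\in C^1(\overline\Omega)$ is symmetric and uniformly positive definite.

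**(H₃)** $f(x,y,u)$ is measurable in $x$ and $C^1$ in $y$, and $f,f_y$ are continuous in $(y,u)$. For some $K>0$, $-K\le f_y\le0$ and $|f(x,0,u)|\le K$.

**(H₄)** $L$ has the same measurability and continuity properties, and $|L|+|L_y|$ is bounded when $y$ is bounded.

**Problem (M).** Find $\bar u\in\mathscr U$ with $J(\bar u)=\inf_{\mathscr U}J\equiv\bar J$.

We fix $p>\max\{n,2\}$ and put $p'=p/(p-1)$. We write $\omega_-=\varphi$ and $\omega_+=\psi$, and identify a sign $\sigma=\pm$ with $\pm1$. Conditions on the data are meant for almost every $x$. If $B$ is a ball, $tB$ is the concentric ball of $t$ times the radius.

## 2. State equation

### 2.1. Loads

A *load* is a function $F(x,t)$, measurable in $x$ and $C^1$ in $t$, with $-K\le F_t\le0$ and $|F(x,0)|\le K$. Its *state* $y[F]$ solves (1.1) with $F$ in place of $f$. Put

$$
\gamma(t)=\int_0^t\min\{2s^+,1\}\,ds,\qquad b(x,t)=\gamma(t-\psi(x))-\gamma(\varphi(x)-t),
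$$

and let $y^r[F]\in H^1_0(\Omega)$ solve $Ay+rb(x,y)=F(x,y)$.

**Proposition 2.1** (see [12, Sections 1 and 2.1]). *The functions $y[F]$ and $y^r[F]$ exist, are unique, and are bounded in $W^{2,p}(\Omega)$ independently of $F$ and $r$. As $r\to\infty$, $y^r[F]\to y[F]$ weakly in $W^{2,p}(\Omega)$, hence uniformly.*

The state is nondecreasing in $F$, $\varphi$ and $\psi$. Indeed, if $y'$ corresponds to larger data than $y$, then $A(y-y')\le0$ on $\{y>y'\}$, so this set is empty.

**Lemma 2.2.** (i) *Let $F_k,F$ be loads with $F_k(\cdot,y(\cdot))\to F(\cdot,y(\cdot))$ weakly in $L^2(\Omega)$ for each $y\in C(\overline\Omega)$. Then $y[F_k]\to y[F]$ uniformly.*

(ii) *Let $F(x,t)=\sum_i\alpha_i(x)f(x,t,v_i(x))$ be a finite convex combination, with $v_i\in\mathscr U$ and $\alpha_i$ measurable. Then there are controls $u_k$, equal at each $x$ to one of the $v_i(x)$, with $y_{u_k}\to y[F]$ uniformly.*

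*Proof.* (i) Any subsequence of the states has a further subsequence converging weakly in $W^{2,p}$ and uniformly, say to $y$. The loads are $K$-Lipschitz in $t$, so $F_k(\cdot,y[F_k])\to F(\cdot,y)$ weakly. Passing to the limit in (1.1) gives $y=y[F]$.

(ii) By Lyapunov's convexity theorem there are measurable partitions $(E_i^k)_i$ of $\Omega$ with $\chi_{E^k_i}\to\alpha_i$ weakly star in $L^\infty$. Put $u_k=v_i$ on $E_i^k$ and use (i). ∎

### 2.2. Some terminology

Until Section 5 we fix a load $F$ and write

$$
\bar y=y[F],\quad N=\{x\in\Omega\mid\varphi<\bar y<\psi\},\quad \xi=A\bar y-F(x,\bar y),\quad c=-F_t(x,\bar y).
$$

**Definition 2.3.** A point $x_0\in\Omega\cap\partial N$, with $\bar y(x_0)=\omega_\sigma(x_0)$, is *nondegenerate* if for some $\kappa>0$

$$
\kappa\le\sigma\big(F(x,\omega_\sigma)-A\omega_\sigma\big)\le1/\kappa\quad\text{near }x_0. \tag{2.1}
$$

A compact set $E\subset\Omega$ is *admissible* if each of its points lies in $N$ or is nondegenerate.

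Near a nondegenerate point, $\xi\ne0$ almost everywhere outside $N$.

## 3. The free boundary

### 3.1. Growth estimates

This subsection needs only bounded measurable, uniformly elliptic coefficients. The first lemma is a form of Caffarelli's nondegeneracy argument [10]; compare [7] for measurable coefficients.

**Lemma 3.1.** *There is $\delta>0$, depending only on $n$ and the ellipticity bounds, with the following property. Let $v\in H^1(B_s(x))$ be continuous and let $m>0$. If $Av\ge m$ in $\{v<0\}$ and $v\ge-\delta ms^2$ in $B_s(x)$, then $v(x)\ge0$.*

*Proof.* Scale to $m=s=1$. By Kato's inequality, $Av^-\le-\chi_{\{v<0\}}$. Testing with a cut-off function and using Caccioppoli's inequality gives $|\{v<0\}\cap B_{3/4}(x)|\le C\delta$. By the local maximum principle,

$$
\sup_{B_{1/2}(x)}v^-\le C\|v^-\|_{L^2(B_{3/4}(x))}\le C\delta^{3/2}\le\delta/4
$$

if $\delta$ is small. So the hypothesis holds with $s/2$ in place of $s$. Iteration gives $v^-(x)=0$. ∎

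Suppose that $w\ge0$ and $Aw=-q\chi_{\{w>0\}}$ in $B_{4s}(x)$, with $q$ bounded and $q\ge\kappa>0$. Harnack's inequality [15, Theorems 8.17 and 8.18] gives

$$
\sup_{B_s(x)}w\le C\,(w(x)+s^2). \tag{3.1}
$$

Lemma 3.1, applied to $-w$ about a nearby point of positivity, gives

$$
\sup_{B_s(x)}w\ge\delta\kappa s^2/4\quad\text{if }x\in\overline{\{w>0\}}. \tag{3.2}
$$

### 3.2. A barrier and its consequences

Let $x_0$ be nondegenerate. Replacing $y$ by $-y$ if necessary, we assume that $\bar y(x_0)=\varphi(x_0)$. Put $\bar w=\bar y-\varphi$ and $t_0=\min\{1,\kappa/(8K)\}$. Take $B=B_R(x_0)$ so small that $\overline{2B}\subset\Omega$, and that (2.1), $\bar y<\psi$ and $\bar w<t_0$ hold on $\overline{2B}$.

For $0\le t\le t_0$, the function $q(x,t)=A\varphi-F(x,\varphi+t)$ is bounded, with $q\ge\kappa$ and $0\le q_t\le K$. Let $\mathscr W$ be the set of $w\in W^{2,p}(2B)$ satisfying

$$
0\le w\le t_0,\qquad Aw=-q(x,w)\chi_{\{w>0\}}.
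$$

It contains $\bar w$. The use of a power of $w$ in the next lemma is familiar from Alt–Phillips problems [3].

**Lemma 3.2.** *There is $\theta\in(1/2,1)$ such that, for every $w\in\mathscr W$, the function $w^\theta$ is Lipschitz in $B$ and*

$$
(A+K)w^\theta\le-\frac\kappa8\,w^{\theta-1}\quad\text{in }B\cap\{w>0\}. \tag{3.3}
$$

*Proof.* For $x\in B$ and $s\le R/4$, (3.1) and the interior gradient estimate give $|\nabla w(x)|\le C(w(x)/s+s)$. Choosing $s=R\sqrt{w(x)}/4$, we obtain $|\nabla w|^2\le Cw$. Hence $w^\theta$ is Lipschitz. If $\theta$ is close to $1$, then

$$
Aw^\theta=\theta w^{\theta-1}\Big(-q+(1-\theta)\frac{a\nabla w\cdot\nabla w}{w}\Big)\le-\frac\kappa4w^{\theta-1}.
$$

Finally, $Kw^\theta\le\kappa w^{\theta-1}/8$ by the choice of $t_0$. ∎

**Proposition 3.3.** *Put $\delta_0=\delta\kappa R^2/32$. Let $w_1,w_2\in\mathscr W$ and $\varepsilon>0$ satisfy*

$$
w_2-w_1\ge\varepsilon(w_1^\theta-\delta_0)\quad\text{in }B. \tag{3.4}
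$$

*Then $w_2\ge w_1$ in $\frac12B$, with strict inequality on $\frac12B\cap\overline{\{w_1>0\}}$.*

*Proof.* Let $v=w_2-w_1-\varepsilon w_1^\theta$. Where $v<0$ we have $w_1>0$ and

$$
A(w_2-w_1)\ge q(x,w_1)-q(x,w_2)\ge-K(w_2-w_1)^+\ge-K\varepsilon w_1^\theta .
$$

By (3.3), $Av\ge\varepsilon\kappa/8$ there. Lemma 3.1 with $s=R/2$ gives $v\ge0$ in $\frac12B$.

Suppose that $w_2(x)=w_1(x)$ at some $x\in\frac12B\cap\overline{\{w_1>0\}}$. Then both vanish at $x$. From $v\ge0$, (3.1) and (3.2) we get $\varepsilon(\delta\kappa s^2/4)^\theta\le Cs^2$ for all small $s$. This is impossible since $\theta<1$. ∎

The same barrier prevents positive supersolutions from concentrating at the free boundary. For the integrability of superharmonic functions in other classes of domains, see [1, 4, 16].

**Proposition 3.4.** *If $0\le z\in W^{1,1}_{\rm loc}(N)$ and $(A+K)z\ge0$ in $N$, then*

$$
\int_{N\cap\frac12B}z\,\bar w^{\theta-1}\,dx\le C\int_{N\cap B}z\,dx,
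$$

*with $C$ independent of $z$.*

*Proof.* Take a smooth $\zeta\ge0$, equal to $0$ on $\frac12B$ and to $1$ near $\partial B$. Take smooth convex functions $\Theta_k$, vanishing near $(-\infty,0]$, with $\Theta_k'\uparrow\chi_{(0,\infty)}$. Then $\eta=\Theta_k(\bar w^\theta-\zeta)$ is a nonnegative $W^{2,p}$ function with compact support in $N\cap B$. By convexity and (3.3),

$$
(A+K)\eta\le-\frac\kappa8\,\Theta_k'(\bar w^\theta-\zeta)\,\bar w^{\theta-1}+C .
$$

Insert this in $\int z(A+K)\eta\ge0$ and let $k\to\infty$. ∎

### 3.3. Measurable coefficients

The following companion of Proposition 3.3 is not needed later.

**Proposition 3.5.** *Let $A$ be uniformly elliptic with bounded measurable coefficients. Let $0\le w_1\le w_2$ be continuous $H^1$ functions in an open set $O$, with $Aw_i=-q_i\chi_{\{w_i>0\}}$ and $\kappa\le q_2\le q_1\le1/\kappa$ for some $\kappa>0$. If $w_1<w_2$ on $\{w_1>0\}$, then $w_2>0$ on $O\cap\overline{\{w_1>0\}}$.*

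*Proof.* Suppose that $w_2$ vanishes at a point $x_0$ of the last set. Put $v_\varepsilon=w_2-(1+\varepsilon)w_1$, so that $Av_\varepsilon\ge\varepsilon\kappa$ in $\{w_1>0\}\supset\{v_\varepsilon<0\}$.

Fix a small $s$. For small $\varepsilon$ we have $v_\varepsilon\ge-\delta\varepsilon\kappa s^2$ in $B_{2s}(x_0)$. This is clear where $w_1\le\delta\kappa s^2$, and follows from compactness elsewhere. By Lemma 3.1, $v_\varepsilon\ge0$ in $B_s(x_0)$.

Now let $x\in B_{s/2}(x_0)$ with $w_1(x)>0$. By (3.1) there is $c_1>0$, independent of $x,s,\varepsilon$, such that the ball about $x$ of radius $t=c_1\sqrt{w_1(x)}$ lies in $B_s(x_0)\cap\{w_1>0\}$. Applying Lemma 3.1 to $v_\varepsilon-\delta\varepsilon\kappa t^2$ in this ball gives $v_\varepsilon(x)\ge\delta\kappa c_1^2\varepsilon w_1(x)$. Thus $v_{\varepsilon'}\ge0$ in $B_{s/2}(x_0)$, where $\varepsilon'=(1+\delta\kappa c_1^2)\varepsilon$.

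Iterating, we find that $\sup_{B_t(x_0)}w_2/\sup_{B_t(x_0)}w_1\to\infty$ as $t\to0$. This contradicts (3.1) and (3.2). ∎

The mean value sets of $A$ with a given pole are $D_r=\{w_r>0\}$, where $Aw_r=-r^{-n}\chi_{\{w_r>0\}}$ away from the pole, and $w_r\le w_s$ for $r<s$ (see [5, 7]). Since $A(w_s-w_r)>0$ in $D_r$, Proposition 3.5 gives $\overline{D_r}\subset D_s$. Armstrong and Blank [5] proved this for $C^{1,1}$ coefficients and left the general case open.

## 4. Linearisation

### 4.1. A compact class of adjoint functions

For compact $E\subset\Omega$, let $\mathscr Z(E)$ be the convex cone of nonnegative $z\in L^1(\Omega)$ with the following properties.

**(Z₁)** $z\in W^{1,p'}_{\rm loc}(N)$, and $(A+c)z$ is a nonnegative Radon measure on $N$ concentrated on $E\cap N$.

**(Z₂)** $\eta z\in H^1_0(\Omega)$ for every $\eta\in C^\infty(\overline\Omega)$ vanishing near $E$, and $Az\le0$ in $\Omega\setminus E$.

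**(Z₃)** $z\xi=0$ a.e. in $\Omega$.

Let $\mathscr Z_1(E)$ consist of those members with $\int_\Omega z=1$.

**Proposition 4.1.** *Let $E$ be admissible and $z_k\in\mathscr Z_1(E_k)$, where $\max_{E_k}\operatorname{dist}(\cdot,E)\to0$. Then a subsequence converges in $L^1(\Omega)$ to a member of $\mathscr Z_1(E)$. In particular, $\mathscr Z_1(E)$ is compact.*

*Proof.* By (Z₂), the local maximum principle in its $L^1$ form [17, Theorem 4.1] and Caccioppoli's inequality, $z_k$ is eventually bounded in $H^1$ outside any neighbourhood of $E$. Near $\partial\Omega$ these estimates are applied to the extension by zero.

Testing (Z₁) with cut-off functions bounds the measures $(A+c)z_k$ locally in $N$. For $\eta\in C_c^\infty(N)$,

$$
A(\eta z_k)=\eta Az_k-z_kA\eta-2\operatorname{div}(z_ka\nabla\eta).
$$

Duality with the $W^{2,p}$ estimate bounds $\eta z_k$ in $L^{p'}$. The right-hand side is then bounded in $W^{-1,p'}$, so $z_k$ is bounded in $W^{1,p'}_{\rm loc}(N)$.

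A subsequence therefore converges in $L^1$ outside every neighbourhood of $E\setminus N$. Cover $E\setminus N$ by finitely many balls $\frac12B$ as in Section 3.2. In each of them $z_k=0$ a.e. outside $N$, by (Z₃). Hence Proposition 3.4 gives

$$
\int_{\frac12B\cap\{\bar w<t\}}z_k\,dx\le Ct^{1-\theta}
$$

uniformly in $k$. So the convergence holds in $L^1(\Omega)$. Properties (Z₁)–(Z₃) pass to the limit. ∎

### 4.2. Moving the state

**Proposition 4.2.** *Let $E$ be admissible and let $\sigma$ be a sign. Let $F'$ be a load which coincides with $F$ for $x$ near $E\setminus N$. Put $g=F'(\cdot,\bar y)-F(\cdot,\bar y)$ and $F_\rho=(1-\rho)F+\rho F'$, and suppose that*

$$
\sigma\int_\Omega zg\,dx<0\quad\forall z\in\mathscr Z_1(E). \tag{4.1}
$$

*Then every sequence $\rho\downarrow0$ has a subsequence $\rho_j$ whose states $y_j=y[F_{\rho_j}]$ satisfy the following.*

(i) *$\sigma(y_j-\bar y)\le0$ in a neighbourhood of $E$ independent of $j$.*

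(ii) *The inequality is strict at each point of $E$ where $\bar y\ne\omega_{-\sigma}$.*

(iii) *$y_j=\omega_{-\sigma}$ in a neighbourhood of each remaining point of $E$.*

*Proof.* **Step 1.** We represent the first variation by a linear operator. Limits of this kind are studied as generalised derivatives in [2, 20].

Choose $r_j\ge j$ so large that $Y_j=y^{r_j}[F]$ and $Y_j'=y^{r_j}[F_{\rho_j}]$ are uniformly within $\rho_j^2$ of $\bar y$ and $y_j$, respectively. Subtracting their equations gives

$$
(A+c_j+\pi_j)\frac{Y_j'-Y_j}{\rho_j}=g_j\equiv F'(x,Y_j')-F(x,Y_j').
$$

Here $c_j\in[0,K]$ and $\pi_j\ge0$ are the difference quotients of $-F(x,\cdot)$ and $r_jb(x,\cdot)$ between $Y_j$ and $Y_j'$, or the derivatives where $Y_j=Y'_j$.

The Dirichlet solution operators $T_j=(A+c_j+\pi_j)^{-1}$ are symmetric and preserve positivity. They satisfy

$$
\|T_j\chi\|_\infty\le C\|\chi\|_\infty,\qquad \|T_j\chi\|_{H^1_0}^2+\int_\Omega\pi_j(T_j\chi)^2\,dx\le C\|\chi\|_{L^2}^2. \tag{4.2}
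$$

It follows that $Y_j'\to\bar y$ and $g_j\to g$ uniformly, that $c_j\to c$ a.e., and that $\pi_j$ eventually vanishes on each compact subset of $N$.

Along a subsequence, $T_j\chi\to T\chi$ weakly in $H_0^1$ for every $\chi\in L^2$. The operator $T$ is symmetric, and $(A+c)T\chi=\chi$ in $N$. If $\chi\ge0$, then $T\chi\ge0$ and $AT\chi\le\chi$ in $\Omega$. The functions $h_j=(y_j-\bar y)/\rho_j$ are uniformly bounded and converge in $L^2$ to $h=Tg$. On compact subsets of $N$, $Ah_j$ is eventually bounded, so the convergence is uniform there.

We claim that

$$
\xi\,T\chi=0\quad\text{a.e., for every }\chi\in L^\infty(\Omega). \tag{4.3}
$$

The functions $\xi_j=-r_jb(x,Y_j)=AY_j-F(x,Y_j)$ converge weakly in $L^2$ to $\xi$. Moreover $|\xi_j|\le\varepsilon_j\pi_j$, where

$$
\varepsilon_j=\|Y_j-\bar y\|_\infty+\|Y_j'-Y_j\|_\infty\to0.
$$

To see this, consider a point where $Y_j>\psi$. If $Y_j'\ge\psi$, convexity of $\gamma$ gives $\pi_j\ge|\xi_j|/(Y_j-\psi)$. Otherwise $b(x,Y_j')\le0$, and $\pi_j\ge|\xi_j|/(Y_j-Y_j')$. Points where $Y_j<\varphi$ are treated symmetrically, and elsewhere $\xi_j=0$. By (4.2), $\xi_j(T_j\chi)^2\to0$ in $L^1$. Its weak limit is $\xi(T\chi)^2$, which proves (4.3).

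**Step 2.** We show that $\sigma h<0$ in $N\cap V$ for some neighbourhood $V$ of $E$. Otherwise there are $x_k\in N$ with $\operatorname{dist}(x_k,E)\to0$ and $\sigma h(x_k)\ge0$. In $N$, the functions $h$ and $T1$ are continuous, and $T1>0$ by the strong maximum principle. So there are closed balls $E_k\subset N$ about $x_k$, of radius at most $1/k$, on which $\sigma h\ge-T1/k$. Put

$$
z_k=T\chi_{E_k}\Big/\int_{E_k}T1\,dx .
$$

By Step 1 and the symmetry of $T$, we have $z_k\in\mathscr Z_1(E_k)$ and $\sigma\int z_kg\ge-1/k$. Proposition 4.1 yields a limit which contradicts (4.1).

**Step 3.** By compactness, it suffices to prove (i)–(iii) in a fixed ball about each $x_0\in E$, for large $j$. If $x_0\in N$, this follows from Step 2 and local uniform convergence.

Otherwise we may assume that $\bar y(x_0)=\varphi(x_0)$. Take $B$ as in Section 3.2, with $2B\subset V$ and $F'=F$ on $2B$. For large $j$, $y_j-\varphi\in\mathscr W$. Set

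$$
(w_1,w_2)=\begin{cases}(\bar w,\;y_j-\varphi)&\text{if }\sigma=-1,\\ (y_j-\varphi,\;\bar w)&\text{if }\sigma=1,\end{cases}
$$

so that $w_2-w_1=-\rho_j\sigma h_j$.

Since $t\mapsto q(x,t)\chi_{\{t>0\}}$ is nondecreasing, $A(\sigma h_j)^+\le0$ in $2B$. By Step 2 and (4.3), $\sigma h\le0$ a.e. in $2B$. Hence $(\sigma h_j)^+\to0$ in $L^2(2B)$, and therefore uniformly in $B$.

Fix $t>0$ with $(2t)^\theta\le\delta_0/2$. On the compact set $\overline B\cap\{\bar w\ge t\}$ we have $-\sigma h_j\ge\varepsilon$, for some $\varepsilon>0$ and all large $j$. On the rest of $B$ we have $w_1\le2t$ and $-\sigma h_j\ge-\varepsilon\delta_0/2$ for large $j$. Thus (3.4) holds with $\varepsilon\rho_j$ in place of $\varepsilon$.

Proposition 3.3 gives (i) in $\frac12B$. If $\sigma=-1$, it gives (ii), because $E\subset\overline N$. If $\sigma=1$, it gives $y_j<\bar y$ in $N\cap\frac12B$, and shows that $\frac12B\setminus N$ does not meet $\overline{\{y_j>\varphi\}}$. These statements are (ii) and (iii). ∎

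## 5. Necessary conditions

### 5.1. The Pontryagin principle

Let $(\bar y,\bar u)$ be an optimal pair, with non-contact set $N$. Put

$$
\bar\xi=A\bar y-f(x,\bar y,\bar u),\qquad\bar L(x)=L(x,\bar y(x),\bar u(x)).
$$

The *worst set* $M$ consists of the points of $\overline\Omega$ in every neighbourhood of which $\operatorname{ess\,sup}\bar L=\bar J$. It is compact and nonempty. Outside any neighbourhood of $M$, the essential supremum of $\bar L$ is less than $\bar J$.

A control $v$ is *permitted* if $L(x,\bar y,v)\le\max\{\bar L,\bar J-s\}$ a.e., for some $s>0$. Correspondingly, let

$$
U(x)=\{u\in U\mid L(x,\bar y(x),u)<\bar J\ \text{ or }\ L(x,\bar y(x),u)\le\bar L(x)\}.
$$

If $L$ does not depend on $u$, every control is permitted and $U(x)=U$.

**Definition 5.1.** A point $x_0\in M\cap\Omega$ is *movable with sign $\sigma$* if, for some $\kappa>0$, we have $\sigma L_y(x,t,u)\ge\kappa$ for all $u\in U$ and $(x,t)$ near $(x_0,\bar y(x_0))$, and one of the following holds.

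(a) $x_0\in N$.

(b) $x_0\in\partial N$, $\bar y(x_0)=\omega_\sigma(x_0)$, and $\kappa\le\sigma(f(x,\omega_\sigma,u)-A\omega_\sigma)\le1/\kappa$ near $x_0$ for all $u\in U$.

(c) $\bar y(x_0)=\omega_\sigma(x_0)$, and $\sigma(f(x,\omega_\sigma,v)-A\omega_\sigma)<0$ near $x_0$ for some permitted control $v$.

We write $M_\sigma$ for the set of these points.

**Theorem 5.2.** *Let* (H₁)–(H₄) *hold, let $(\bar y,\bar u)$ be optimal, and suppose that every point of $M$ is movable. Then there exist $\bar z\in L^1(\Omega)\cap W^{1,p'}_{\rm loc}(N)$ and nonnegative Radon measures $\lambda_\pm$ on $N$, concentrated on $M_\pm\cap N$, such that*

$$
\int_N|\bar z|\,dx=1, \tag{5.1}
$$

$$
A\bar z-f_y(x,\bar y,\bar u)\bar z=\lambda_+-\lambda_-\ \text{ in }N,\qquad \bar z\,\bar\xi=0\ \text{ a.e. in }\Omega, \tag{5.2}
$$

$$
\bar z(x)f(x,\bar y(x),\bar u(x))=\min_{u\in U(x)}\bar z(x)f(x,\bar y(x),u)\quad\text{a.e. }x\in\Omega. \tag{5.3}
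$$

*Moreover $\bar z=z_+-z_-$, where $z_\pm\in L^1(\Omega)$ are nonnegative and satisfy* (Z₂) *with $E=M_\pm$. In particular, $\bar z$ is of class $H^1$ away from $M$ and vanishes on $\partial\Omega$.*

*Proof.* The sets $M_\pm$ are disjoint and relatively open in $M$, hence compact. The sets $M_b$ and $M_c$ of points of types (b) and (c) are disjoint and relatively open in $M\setminus N$, hence also compact. We abbreviate $f[v]=f(\cdot,\bar y,v)$.

**Step 1: removing the obstacles near $M_c$.** Cover $M_c\cap M_\sigma$ by a finite union $W_\sigma$ of small open balls on which $\bar y\ne\omega_{-\sigma}$. We arrange that $\overline{W_+}$, $\overline{W_-}$ and $M_b$ are disjoint subsets of $\Omega$. Patching the controls in (c), we obtain a permitted control $v_0$, equal to $\bar u$ outside $W=W_+\cup W_-$, with

$$
\sigma(f[v_0]-A\bar y)<0\le\sigma(f[\bar u]-A\bar y)\quad\text{a.e. in }W_\sigma\setminus N. \tag{5.4}
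$$

So there is a measurable $\tau:\Omega\to[0,1)$, vanishing outside $W\setminus N$, such that the load

$$
F(x,t)=(1-\tau)f(x,t,\bar u)+\tau f(x,t,v_0)
$$

satisfies $F(x,\bar y)=A\bar y$ in $W$. Its state is $\bar y$, and $\xi=\bar\xi\chi_{\Omega\setminus W}$.

Take nonnegative $\eta_\sigma\in C_c^\infty(\Omega)$ with $\{\eta_\sigma>0\}=W_\sigma$. Let $(P_\sigma)$ be the bilateral problem in which $\omega_\sigma$ is replaced by $\omega_\sigma+\sigma\eta_\sigma$. For the load $F$, this problem still has the state $\bar y$. Its non-contact set is $N\cup W_\sigma$, and $M_\sigma$ is admissible for it.

Let $\mathscr Z^\sigma$ be the class $\mathscr Z_1(M_\sigma)$ of $(P_\sigma)$. By Proposition 4.1, the convex hull $\mathscr C$ of $\mathscr Z^+\cup(-\mathscr Z^-)$ is compact in $L^1(\Omega)$.

**Step 2: separation.** Let $\mathscr V$ be the set of permitted controls which equal $\bar u$ near $M_b$. We claim that some $z\in\mathscr C$ satisfies

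$$
\int_\Omega z\,\big(f[v]-F(x,\bar y)\big)\,dx\ge0\quad\forall v\in\mathscr V. \tag{5.5}
$$

Suppose not. By compactness there are $v_1,\dots,v_m\in\mathscr V$ such that each $z\in\mathscr C$ violates (5.5) for some $v_i$. The corresponding $m$ integrals map $\mathscr C$ onto a compact convex set disjoint from $[0,\infty)^m$. Separating these sets gives a convex combination $F'=\sum\alpha_if(\cdot,\cdot,v_i)$ with

$$
\int_\Omega z\,\big(F'(x,\bar y)-F(x,\bar y)\big)\,dx<0\quad\forall z\in\mathscr C.
$$

Apply Proposition 4.2 to $(P_+)$ with $\sigma=1$, and then, along the resulting subsequence, to $(P_-)$ with $\sigma=-1$. The state $y_j$ of $F_{\rho_j}$ for the original obstacles lies between the states for $(P_-)$ and $(P_+)$. Hence there are neighbourhoods $V_\sigma$ of $M_\sigma$ such that

$$
\sigma(y_j-\bar y)\le0\ \text{ in }V_\sigma,\qquad\sigma(y_j-\bar y)<0\ \text{ on }M_\sigma. \tag{5.6}
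$$

Also, $y_j\to\bar y$ uniformly. Shrink $V_\sigma$ so that the sign condition on $L_y$ holds there, with a common $\kappa$.

Let $v$ be any of $\bar u,v_0,\dots,v_m$. Since $v$ is permitted, $L(x,\bar y,v)$ is at most $\bar J$, and is bounded away from $\bar J$ outside every neighbourhood of $M$. For large $j$, therefore, $L(x,y_j,v)$ is bounded away from $\bar J$ outside $V_+\cup V_-$. In $V_+\cup V_-$,

$$
L(x,y_j,v)\le L(x,\bar y,v)-\kappa|y_j-\bar y|.
$$

Fix such a $j$. By (5.6), $|y_j-\bar y|$ has a positive lower bound on some neighbourhood of $M$. It follows that $\operatorname{ess\,sup}_\Omega L(x,y_j,v)<\bar J$ for each of the finitely many $v$. Lemma 2.2(ii) now gives a control with cost less than $\bar J$. This contradiction proves (5.5).

Write $z=z_+-z_-$, where $z_\sigma$ is zero or a positive multiple of a member of $\mathscr Z^\sigma$, and $\int_\Omega(z_++z_-)=1$. Since $\tau=0$ in $N$, (Z₁) gives the equation in (5.2).

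**Step 3: the minimum condition.** At each $x$, let $v_*(x)$ be whichever of $\bar u(x)$ and $v_0(x)$ gives the smaller value of $zf$, choosing $\bar u(x)$ in a tie. Then $v_*\in\mathscr V$. For this control the integrand in (5.5) is nonpositive, so it vanishes a.e. Since $\tau<1$, we obtain

$$
zF(x,\bar y)=zf[\bar u]\le zf[v_0]\quad\text{a.e.} \tag{5.7}
$$

In particular $z\bar\xi=z\xi=0$, which completes (5.2). It also follows that $z=0$ a.e. on $M_b$.

Suppose that (5.3) fails for $z$ on a set of positive measure. Then, for some $s>0$, the set of pairs $(x,u)$, with $x$ outside the $s$-neighbourhood of $M_b$, satisfying

$$
L(x,\bar y,u)\le\max\{\bar L,\bar J-s\},\qquad zf(x,\bar y,u)<zf[\bar u]
$$

has a projection of positive measure. This set is product measurable. Its projection is therefore Lebesgue measurable and admits a measurable selection [11, Theorems III.22 and III.23]. Extending the selection by $\bar u$ contradicts (5.5) and (5.7).

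**Step 4: nontriviality.** Suppose that $z=0$ a.e. in $N$. Near $M_b$ we also have $z=0$ outside $N$, because $z\bar\xi=0$. On $W_\sigma\setminus N$, (5.4) and (5.7) give $\sigma z\le0$. Thus $z_\sigma\le z_{-\sigma}$ near $M_\sigma$ for both signs.

Consequently $Z=\max\{z_+,z_-\}$ equals $z_-$ near $M_+$ and equals $z_+$ near $M_-$. Away from $M$ it is the maximum of two subsolutions. By (Z₂), $Z\in H_0^1(\Omega)$ and $AZ\le0$ throughout $\Omega$. Hence $Z=0$, contrary to $\int_\Omega(z_++z_-)=1$. Dividing $z$ by $\int_N|z|$ finishes the proof. ∎

**Corollary 5.3.** *Let* (H₁)–(H₄) *hold and let $(\bar y,\bar u)$ be optimal. Suppose that $U$ is compact, that $f$, $A\varphi$ and $A\psi$ are continuous, and that $L=L(x,y)$ and $L_y$ are continuous on $\overline\Omega\times\mathbb R$. Where $\bar y=\omega_\sigma$, put*

$$
e(x)=\min_{u\in U}\sigma\big(f(x,\omega_\sigma,u)-A\omega_\sigma\big).
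$$

*Then the conclusions of Theorem 5.2 hold, with $U(x)=U$, unless some $x_0\in M$ satisfies one of the following.*

(i) *$x_0\in\partial\Omega$.*

(ii) *$L_y(x_0,\bar y(x_0))(t-\bar y(x_0))\ge0$ for all $t\in[\varphi(x_0),\psi(x_0)]$.*

(iii) *$x_0$ is interior to the contact set and $e(x_0)>0$.*

(iv) *$x_0$ is a contact point and $e(x_0)=0$.*

*Proof.* If (i) and (ii) fail, then $L_y(x_0,\bar y(x_0))$ has a strict sign $\sigma$, and $\bar y(x_0)\ne\omega_{-\sigma}(x_0)$. Suppose that $x_0\notin N$. If $e(x_0)<0$, then (c) holds with a constant control. Otherwise the failure of (iii) and (iv) gives (b). ∎

**Remark.** The new information in Theorem 5.2 is (5.1). It forces $\bar u$ to be extremal on a subset of $N$ of positive measure. We do not claim the finer sign conditions of strong or Mordukhovich stationarity on the part of the contact set where $\bar\xi=0$.

### 5.2. Control of the contact set

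Let $\ell\in C(\overline\Omega)$, and replace (H₄) by the choice

$$
L(x,y)=\begin{cases}\ell(x)&\text{if }y=\varphi(x),\\-\ell(x)&\text{otherwise.}\end{cases} \tag{5.8}
$$

Then $J(u)\le t$ means that $\{\ell<-t\}\subset\{y_u=\varphi\}\subset\{\ell\le t\}$, up to null sets. If $\ell$ is the signed distance to a target region, $J$ measures the largest deviation of the contact set from that target.

**Theorem 5.4.** *Let* (H₁)–(H₃) *hold, with $\varphi<0$ on $\partial\Omega$. Let $(\bar y,\bar u)$ be optimal for* (5.8), *with $\bar J>0$, and put $I=\{\bar y=\varphi\}$. Suppose that, for some $\kappa>0$,*

$$
\kappa\le A\varphi-f(x,\varphi,u)\le1/\kappa\quad\text{near }I,\ \text{for all }u\in U.
$$

*Suppose also that $\ell$ has, on $\overline\Omega$, no local maximum with value $\bar J$ and no local minimum with value $-\bar J$. Then the conclusions of Theorem 5.2 hold with*

$$
U(x)=U,\qquad\lambda_\pm=0,\qquad M_\pm=\partial I\cap\{\pm\ell\le-\bar J\},\qquad M=M_+\cup M_-.
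$$

*Moreover, almost everywhere in some component of $N$, $\bar u(x)$ minimises or maximises $f(x,\bar y(x),\cdot)$.*

*Proof.* Let $Q_\pm=\{x\in\overline\Omega\mid\pm\ell\le-\bar J\}$. Each point of $Q_\pm$ is a limit of points of $\Omega$ where the inequality is strict. Since $J(\bar u)=\bar J$, it follows that $Q_+\subset I$ and that $Q_-$ misses the interior of $I$. The sets $M_\pm$ are disjoint and admissible.

Repeat the proof of Theorem 5.2 with $W=\emptyset$, $M_b=M$ and all controls permitted. Only the contradiction in Step 2 changes. We claim that, for large $j$,

$$
y_j>\varphi\ \text{ on }Q_-,\qquad y_j=\varphi\ \text{ in a neighbourhood of }Q_+. \tag{5.9}
$$

In the neighbourhoods $V_\pm$ this follows from Proposition 4.2. On $Q_-\setminus V_-$ it follows from uniform convergence. The set $Q_+\setminus V_+$ is compact in the interior of $I$, and there it follows from Lemma 3.1 applied to $\varphi-y_j$.

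Fix $j$. The last two arguments show that (5.9) persists for the approximating states $y_{u_k}$ of Lemma 2.2(ii), when $k$ is large. By compactness, $J(u_k)<\bar J$, which is the required contradiction.

Finally, $M\cap N=\emptyset$, so $\bar z$ solves the homogeneous adjoint equation in $N$. For locally Lipschitz leading coefficients and a bounded potential, a nonzero solution in a connected open set has a zero set of measure zero [13, 14]. The last assertion now follows from (5.1) and (5.3). ∎

### 5.3. Examples

In both examples $\Omega=B_2(0)$, $A=-\Delta$, $\varphi=0$ and $\psi=2$.

**Example 1: the adjoint state must be singular.** Let $n\ge2$, $|x_0|=1$, $U=[-1,0]$, and

$$
f=f_0+u,\qquad f_0=4n-4(n+2)|x|^2 .
$$

The control $\bar u=0$ has the state $\bar y=((1-|x|^2)^+)^2$. Thus $N=B_1(0)$, and $\bar\xi\ge8$ outside $N$. Take

$$
L=(y-y_d)^2,\qquad y_d=\bar y+1-|x-x_0|^4/81 .
$$

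Then $J(\bar u)=1$, and this value is attained only at $x_0$. Every state satisfies $0\le y_u\le\bar y$, so $y_u(x_0)=0$ and $J(u)\ge1$. Hence $\bar u$ is optimal, and $x_0$ is movable of type (b) with $\sigma=-1$.

The optimal control is unique in $N$. Indeed, if $J(u)=1$, then $0\le\bar y-y_u\le|x-x_0|^4/81$. In $D=B_{1/2}(x_0/2)$ we have $\bar y>|x-x_0|^4$. So $y_u>0$ in $D$, and $\bar y-y_u$ is superharmonic there. Hopf's lemma at $x_0$ gives $y_u=\bar y$ in $D$. The strong maximum principle extends this equality to $N$, so $u=0$ a.e. in $N$.

Any solution of (5.2) is harmonic in $N$ and zero outside $N$. If it belongs to $W^{1,1}(\Omega)$, it has zero trace on $\partial N$ and vanishes identically. The adjoint state of Theorem 5.2, on the other hand, is nonpositive and has zero boundary values on $\partial N\setminus\{x_0\}$. By Herglotz's theorem,

$$
\bar z(x)=-C\,\frac{(1-|x|^2)^+}{|x-x_0|^n},\qquad C>0 .
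$$

Condition (5.3) then says exactly that the control is $0$ a.e. in $N$.

**Example 2: none of the exceptions in Corollary 5.3 can be dropped.** We take $U=[-1,1]$, $\bar u=0$ and $f=f_0+\varepsilon u\eta(x)$, where $0\ne\eta\in C_c(N)$ and $\varepsilon>0$ is small. In each case $N$ will be connected, $\bar J=0$, and $M$ will be one point outside $N$. A solution of (5.2) and (5.3) is then harmonic in $N$ and zero on $\{\eta\ne0\}$, so (5.1) fails. It remains to make $\bar u$ optimal. By Lemma 2.2(i), all states are uniformly close to $\bar y$ when $\varepsilon$ is small.

For (i)–(iii), keep $f_0$ and $\bar y$ from Example 1. For (ii), take $|x_0|=1$ and $L=(y-\bar y(x))^2-|x-x_0|^2$. For (i) and (iii), take $|x_0|=2$ and $1<|x_0|<2$ respectively, with $L=\bar y(x)-y-|x-x_0|^2$. In these two cases $y_u(x_0)=0$ for every $u$, by the boundary condition or by Lemma 3.1. So $J(u)\ge0$ in all three cases.

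For (iv) we use the persistence of acute corners, known from Hele-Shaw flow [18]. Let $n=2$, use polar coordinates $(r,\alpha)$, and put $S=\{0<r<1,\ |\alpha|<\pi/10\}$. Let $\zeta$ be smooth, with $0\le\zeta\le1$, equal to $1$ on $[0,1/2]$, positive on $[0,1)$ and zero beyond. Define

$$
\bar y=\zeta(r)(r^5\cos5\alpha)^3\chi_S,\qquad f_0=-\Delta\bar y-\operatorname{dist}(x,S),\qquad L=-y-|x|^2,
$$

and let $\eta$ vanish in $B_{1/2}(0)$. Then $\bar y$ is $C^2$ and is subharmonic in $B_{1/2}(0)$. Also $N=S$, $M=\{0\}$ and $e(0)=0$.

Let $\Psi=\varepsilon_1r^3\Phi(\alpha)$, where $\Phi$ is smooth, positive and periodic, and equals $\cos3\alpha$ for $|\alpha|\le\pi/8$. The function $\Psi$ is harmonic in that sector. Outside it, $|\Delta\Psi|\le C\varepsilon_1r$ and $\operatorname{dist}(x,S)\ge r\sin(\pi/40)$. For small $\varepsilon_1>0$, therefore, $-\Delta\Psi\ge f$ in $B_{1/2}(0)$.

Choose $r_0<1/2$ with $\bar y<\Psi$ on $\{r=r_0\}$. Then choose $\varepsilon$ so that every state satisfies the same inequality. Comparison gives $y_u\le\Psi$ in $B_{r_0}(0)$. Hence $y_u(0)=0$ and $J(u)\ge0$ for every control, and $\bar u$ is optimal.
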